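# Offline evaluation of logistic and randomized-gradient bandit learners from $o(T)$ logged records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replaying a contextual bandit algorithm on $T$ uniformly logged records shows only its first $T/K$ rounds, where $K$ is the number of actions. Nicol, Mary and Preux called this time acceleration and proposed to undo it by resampling, with an analysis limited to policies that do not learn. We prove that it can be undone for two families of learners with linear scores and smooth exploration: online logistic regression, and learners whose updates are drawn from a smoothly varying law, including a form of policy gradient. We assume i.i.d. rounds, a fixed number of actions and scores, and non-increasing step sizes with $\eta_1\|\phi\|^2\le1$ and $t\eta_t\|\mathbb E\phi\phi^\top\|=O(1)$ for the features $\phi$. The law of the average payoff at horizon $T$ can then be estimated consistently, in Wasserstein distance, from $o(T)$ records. This holds uniformly over the dimension and the data distribution, with no reward model. We obtain no rate, but we show that order $T/\log T$ records are necessary.

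## 1. Introduction

Before deploying a learning recommender for $T$ rounds, one would like to know what it will earn. Usually the only evidence is a log, and a log much longer than $T$ is of little use because items and tastes change. Nicol, Mary and Preux (2014) therefore asked whether $T$ logged records can reveal the payoff of a learner at horizon $T$.

The question is hardest when the learner has about as many parameters as rounds. It is then still learning when the deployment ends, and its payoff depends on how it fits the noise in its data. Its own actions select those data. The log is too short either to run the learner or to learn a simulator of the environment.

We show that the answer is nevertheless positive for the learners of Section 2, which use smooth exploration, logistic or randomized updates, and normalized step sizes of order at most $1/t$. A vanishing fraction of $T$ records is enough, in every dimension (Theorem 2). Such a learner can thus be evaluated with far less data than it needs to run. The number of records cannot be reduced below order $T/\log T$ (Theorem 3).

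The proof has two parts. A stability inequality controls the feedback between actions and parameters, and reduces the learner to a bounded number of batches. An extrapolation theorem then shows that the mean output of any such batched computation can be reproduced from an arbitrarily small fraction of its data.

## 2. Background and notations

### 2.1 Contextual bandits and gradient learners

At each round a pair $(x,\vec r)$, with $\vec r\in\{0,1\}^K$, is drawn independently from an unknown law $\mathcal D$. The learner sees $x$, plays an action $a$ and observes only $r=\vec r[a]$.

Call a function *smooth* if it and its derivatives of order at most three are bounded. Call $p\ge0$ *regular*, with constant $C$, if $p\le C$ and these derivatives are at most $Cp$ in absolute value. Both notions concern only the score variable $u$ below. Dependence on other variables need only be measurable.

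Fix $k\ge K$ and $c_0$. A context has $k$ feature vectors $\phi_1(x),\dots,\phi_k(x)\in\mathbb R^d$, the rows of $\Phi_x$. A **gradient learner** $A$ has an initial vector $\theta_1$ and step sizes $\eta_1\ge\dots\ge\eta_T>0$. At round $t$ it computes the scores $u=\Phi_x\theta_t$, draws $a$ from $\pi(\cdot\mid x,u)$, observes $r$, and sets
$$\theta_{t+1}=\theta_t+\eta_t\Phi_x^\top\psi .$$
The update has one of two types.

- **(L)** $\psi=(r-\sigma(u_a))\,e_a$, where $\sigma$ is the logistic function.
- **(R)** $\psi=\omega$, drawn from a density $\varrho(\omega\mid x,a,r,u)$ with respect to a given probability measure on $[-1,1]^k$.

We require $\pi$ and $\varrho$ to be regular with constant $c_0$, and for all $x$, $i\le k$ and $t\le T$,
$$\eta_1\|\phi_i(x)\|^2\le1,\qquad t\,\eta_t\,\big\|\mathbb E\,\phi_i\phi_i^\top\big\|_{\rm op}\le c_0. \tag{1}$$

For example, (1) holds if $\mathbb E\phi_i\phi_i^\top\preceq I$, $\|\phi_i\|\le R$ and $\eta_t=c_0/(t+c_0R^2)$, whatever $R$ and $d$ are. Softmax exploration at a fixed temperature is regular, with or without a uniform component.

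Type (R) needs no convexity. It includes the softmax policy gradient $\psi=r(e_a-e_{a'})$, with $a'$ a second draw from $\pi$. It also includes any smooth update in $[-\frac12,\frac12]^k$ after unbiased random rounding to signs.

### 2.2 Evaluation

Let $CTR_A(T)$ be the law of the average reward over $T$ rounds, and $g_A(T)$ its mean. The evaluator knows $A$ and receives independent records $(x,a,r)$ in which $a$ was chosen uniformly. We measure errors on $CTR_A(T)$ in the Wasserstein distance $W_1$, which also bounds the error on $g_A(T)$.

## 3. Time acceleration in high dimension

Replay (Langford et al., 2008; Li et al., 2011) asks the learner for an action at each logged context and keeps the record if the two actions agree. The kept records form an exact run of the learner, but each round costs $K$ records on average. Dudík et al. (2012) and Mandel et al. (2016) give more economical variants, which still spend at least one record per round.

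The BRED method of Nicol et al. (2014) replays $KT$ records resampled from the log, optionally adding noise to the contexts to limit overfitting. Its theorems concern fixed policies. Without the noise it is inconsistent in our class. Take two actions, $T^3$ equally likely contexts, orthonormal features, fair-coin rewards, and a softmax learner of type (L) with $\theta_1=0$ and $\eta_t=1$. The true payoff is $1/2$. BRED presents each of $T$ logged records about $\mathrm{Poisson}(2)$ times. Once accepted, a record is accepted again with probability above $1/2$ if it was rewarded, and below $1/2$ otherwise. The estimate therefore tends to a constant larger than $1/2$.

Another approach is to fit a simulator. Praharaj et al. (2026) obtain confidence intervals in this way for arbitrary multi-armed bandit algorithms, at a fixed horizon as the log grows.

Estimation with fewer samples than parameters has been studied for other targets. Kong and Valiant (2018) estimate the risk of the best linear predictor. Kong, Valiant and Brunskill (2020) estimate the optimal policy value for linear rewards and Gaussian contexts. Lee et al. (2023) extend this to sub-Gaussian contexts with known moments. Blanc et al. (2020) estimate the accuracy of decision tree learners from few labels, given the unlabeled data. We know of no earlier result of this kind for the payoff of an adaptive learner without a reward model or extra contexts. Our guarantee is closest in spirit to the prediction of unseen species beyond the sample size (Good and Toulmin, 1956; Orlitsky et al., 2016).

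## 4. Replay followed by extrapolation

We replay the first $t_0=\lceil\tau T\rceil$ rounds exactly and extrapolate the rest.

**Normalization.** After round $t_0$, multiply the features by $\sqrt{\eta_{t_0+1}}$, divide $\theta$ by the same number, and divide the step sizes by $\eta_{t_0+1}$. The scores do not change. Writing $T$ again for the remaining horizon, we obtain a *normalized instance*, with a known initial vector and
$$\|\phi_i\|\le1,\qquad \eta_t\le1,\qquad T\,\mathbb E\phi_i\phi_i^\top\preceq L\,I,\qquad L=c_0/\tau. \tag{2}$$

Let $P$ be the law of a logged record $y=(x,a,r)$. For type (R), append to $y$ an independent $\omega$ drawn from the base measure. Put $\nu=TP$ and $\Phi_y=\Phi_x$. A live round has density
$$p(y,u)=K\,\pi(a\mid x,u)\,\varrho(\omega\mid x,a,r,u)$$
with respect to $P$, where $\varrho=1$ for type (L). This density is regular, and the update $\psi(y,u)$ is smooth.

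All objects below are families indexed by the normalized instances with given $K,k,c_0,L$. An object is *known* if it does not depend on $\mathcal D$. Bounds, smoothness constants, and numbers of layers, columns and terms must be uniform over instances. In particular they do not depend on $d$ or $T$. The norms $\|f\|_\infty$ and $\|f\|_2$, the latter in $L^2(P)$, include a supremum over instances.

**Programs.** A *program* builds matrices $\Theta_1,\dots,\Theta_J\in\mathbb R^{d\times m}$ in successive layers. Let $U(y)$ list the scores $\Phi_y\Theta_i$ of the matrices built so far. Layer $j$ draws a Poisson process of pairs $(y,c)$, with $c\in[-1,1]^{k\times m}$, of intensity
$$p_j(y,c,U(y))\,\nu(dy)\,dc,$$
and sets $\Theta_j=\sum\Phi_y^\top c$. Here $dc$ is the uniform probability measure and $p_j$ is known and regular.

A layer with $\rho_j=\sup_{y,u}\int p_j\,dc$ can be run by thinning $\mathrm{Poisson}(\rho_jT)$ fresh records. The *cost* of the program is $\sum_j\rho_j$. A *field* is a random function $X(y)=f(y,U(y))$ with $f$ known and smooth. Its *mean field* is $y\mapsto\mathbb EX(y)$. Independent programs can be concatenated, adding unused columns if needed.

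To make a prescribed mark $\gamma$ in the cube regular, we draw $c$ from the density $N_\lambda(c\mid\gamma)\propto e^{-|c-\gamma|^2/\lambda^2}$. Its mean squared error is $O(\lambda^2)$.

> **Algorithm 1.** *Input:* a gradient learner, $\lceil\alpha T\rceil$ records, and $\varepsilon<1/2$.
>
> 1. Set $B=\lceil\varepsilon^{-2}\rceil$ and $\tau=\min\{\varepsilon,\alpha/(4KB)\}$.
> 2. On the first half of the log, replay the learner $B$ times in succession, each time from $\theta_1$ and for $t_0$ rounds. This gives $B$ normalized instances.
> 3. For each $b\le B$, take the mean field of Proposition 4 at accuracy $\varepsilon$. Theorem 1 approximates it within $\varepsilon$ by the mean of a field $X$ of cost at most $\alpha/8$. Run this program on the third quarter of the log. Let $\hat g_b$ be the average of $X$ over the last quarter, clipped to $[0,1]$.
> 4. Return the empirical law $\widehat{CTR}$ of the $\hat g_b$. If the records run out, return the point mass at $1/2$.

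## 5. Theoretical analysis

The first theorem is the general tool. It is proved in the supplementary material.

**Theorem 1.** *Under (2), let $f$ be a mean field of any program, and let $\alpha,\varepsilon>0$. Some program of cost at most $\alpha$ has a field $X$ with $\|\mathbb EX-f\|_2\le\varepsilon$.*

We use it to prove our main result.

**Theorem 2.** *Fix $K,k,c_0$. There are $n_T=o(T)$ and estimators $\widehat{CTR}$, using $n_T$ uniformly logged records, such that*
$$\sup\ \mathbb E\,W_1\big(\widehat{CTR},\,CTR_A(T)\big)\longrightarrow0\qquad(T\to\infty).$$
*The supremum is over all dimensions, all gradient learners $A$ of type (L) or (R), and all $\mathcal D$ satisfying (1).*

The plan is as follows. One extra record can move every later score by $T^{-1/2}$, so its influences need not be summable. We bound them in operator norm instead. This controls the law of the payoff, and lets us replace the learner by a program. Theorem 1 then makes the program cheap.

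### 5.1 Stability

Call a family $(v_z)$ of vectors or matrices, indexed by a measure space, *spread* if $\|v_z\|\le C$ and $\int\langle v,v_z\rangle^2dz\le C\|v\|^2$ for all $v$. By (2), the jumps $\Phi_y^\top c$ with bounded $c$ are spread under $\nu$. Call a kernel $M(z,y)$ *tame* if its $L^2$ operator norm and $\sup_z\|M(z,\cdot)\|_{L^2}$ are bounded.

**Lemma 1.** *If $(v_z)$ is spread and $l$ is bounded, any kernel $M(z,y)=\langle l(y),\Phi_yv_z\rangle+O(|\Phi_yv_z|^2)$ is tame on $L^2(\nu)$.*

*Proof.* The first term is a composition of two bounded operators. The integral of $|\Phi_yv_z|^2$ in either variable is bounded, so Schur's test handles the second. Finally, $|M|\le C|\Phi_yv_z|$ bounds the rows. ∎

Consider a point process on $[0,1]$ with marks $y$ and intensity $p_t(y;h)\,\nu(dy)\,dt$, where $h$ is the set of earlier points and $\nu$ has mass $T$. Let $D_{s,z}F$ be the change in $F$ when the point $(s,z)$ is inserted and all other points are kept. Call the process *stable* if $p\le C_0$ and, for all $s<t$ and all $h$, the kernel $M(z,y)=D_{s,z}p_t(y;h)$ satisfies
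$$\|M\|_{\rm op}\le C_0,\qquad \sup_z\int\frac{M(z,y)^2}{p_t(y;h)}\,\nu(dy)\le C_0,$$
with $0/0=0$.

The next proof adapts the computation of Bakry and Émery (1985) and the performance difference identity of Kakade and Langford (2002).

**Lemma 2.** *For a stable process, the following hold with $C$ depending only on $C_0$.*

*(a) Every square-integrable $F$ has $\operatorname{Var}F\le C\,\mathbb E\iint(D_{s,z}F)^2\,\nu(dz)\,ds$.*

*(b) Let $|D_{s,z}F|\le1/T$ everywhere. If another process has a bounded intensity $q_t$, in any filtration, then*
$$|\mathbb E_qF-\mathbb E_pF|\le C\,\mathbb E_q\int_0^1\|q_t-p_t\|_{L^2(P)}\,dt .$$

*Proof.* By truncation assume $F$ is bounded. Let $F_t(h)$ be its expectation when the process is continued from history $h$ at time $t$. Then $\partial_tF_t=-\int p_t\,D_{t,y}F_t\,\nu(dy)$.

Fix $s\le t$. Put $G_z=D_{s,z}F_t$, $G_{zy}=D_{t,y}G_z$ and $\Gamma_s(t)=\int G_z^2\,\nu(dz)$. Applying $D_{s,z}$ to the equation for $F_t$ gives
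$$\partial_tG_z=-\int\big[p_tG_{zy}+M(z,y)(G_{zy}+D_{t,y}F_t)\big]\nu(dy).$$
Along the process, the drift of $\Gamma_s(t)$ is therefore
$$\iint\big[p_tG_{zy}^2-2G_zMG_{zy}-2G_zM\,D_{t,y}F_t\big]\,\nu(dy)\,\nu(dz).$$
The first two terms sum to at least $-G_z^2M^2/p_t$. The integral of the third is at least $-2C_0\sqrt{\Gamma_s(t)\Gamma_t(t)}$. So the drift is at least $-2C_0\Gamma_s(t)-C_0\Gamma_t(t)$. From every history $h$ at time $s$,
$$\Gamma_s(s)\le e^{2C_0}\,\mathbb E\Big[\Gamma_s(1)+C_0\int_s^1\Gamma_t(t)\,dt\ \Big|\ h\Big]. \tag{3}$$

Take expectations and apply Gronwall's lemma to get $\int\mathbb E\Gamma_s(s)\,ds\le C\int\mathbb E\Gamma_s(1)\,ds$. Since $\operatorname{Var}F=\mathbb E\iint p_t(D_{t,y}F_t)^2\,\nu(dy)\,dt$, this proves (a).

In (b), $\Gamma_s(1)\le1/T$. Taking suprema over histories in (3) gives $\Gamma_t(t)\le C/T$. Apply Cauchy–Schwarz to
$$\mathbb E_qF-\mathbb E_pF=\mathbb E_q\iint(q_t-p_t)\,D_{t,y}F_t\,\nu(dy)\,dt.\qquad∎$$

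Given a normalized instance, put $\bar\eta(t)=\eta_{\lceil tT\rceil}$. Let $\theta_t(h)$ result from applying the update $\bar\eta(s)\Phi_y^\top\psi(y,\Phi_y\theta)$ at each point $(s,y)$ of $h$ before $t$, in order. The *reference process* has intensity $p(y,\Phi_y\theta_t(h))$. We also view a program as a point process, giving each layer a time interval of length $1/J$.

**Lemma 3.** *The reference process and every program are stable.*

*Proof.* It suffices that the changes $v_z$ of the state caused by inserting $(s,z)$ be spread, for every history. Lemma 1 then bounds $\|M\|_{\rm op}$. Regularity gives $|M|\le Cp_t|\Phi_yv_z|$, which yields the other condition. For programs and for type (R), $v_z$ is the jump of the inserted point, so it is spread.

For type (L), number the later points $i=1,2,\dots$, and let $\phi^i$ be the feature vector played at point $i$. The change $\Delta_i(z)$ after that point satisfies
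$$\Delta_i=\Delta_{i-1}-w_i\delta_i\phi^i,\qquad\delta_i=\langle\phi^i,\Delta_{i-1}\rangle .$$
Here $w_i\in[0,\frac14]$ is the step size times a difference quotient of $\sigma$. Hence $\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2-\frac74w_i\delta_i^2$. It follows that $\|\Delta_i\|\le1$ and $\sum w_i\delta_i^2\le\frac47$.

Let $w_i^0$ be the step size times $\sigma'$ at the unperturbed score. It does not depend on $z$. Since $|\sigma''|\le\sigma'$ and $|\delta_i|\le1$, both $w_i/w_i^0$ and its inverse are at most $1+|\delta_i|$. Thus $|w_i-w_i^0|\le|\delta_i|\min(w_i,w_i^0)$.

Fix $n$ and a unit vector $v_n$. Define $\xi_i=\langle v_i,\phi^i\rangle$ and $v_{i-1}=v_i-w_i^0\xi_i\phi^i$. As above, $\|v_0\|\le1$ and $\sum w_i^0\xi_i^2\le\frac47$. Moreover,
$$\langle v_n,\Delta_n\rangle=\langle v_0,\Delta_0\rangle-\sum_{i\le n}(w_i-w_i^0)\delta_i\xi_i .$$
By Cauchy–Schwarz, the square of the last sum is at most $\frac47\sum w_i^0\xi_i^2\delta_i^2$. Put $b_n=\sup_{\|v\|\le1}\|\langle v,\Delta_n\rangle\|_{L^2(\nu)}$ and integrate over $z$:
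$$b_n\le\sqrt L+\tfrac47\max_{i<n}b_i .$$
So $b_n\le\frac73\sqrt L$ for all $n$. ∎

### 5.2 From the learner to a program

We need one elementary bound. For a process with intensity at most $C\nu$ and adapted, square-integrable marks $\delta$,
$$\mathbb E\Big\|\sum\Phi_y^\top\delta\Big\|^2\le C'\,\mathbb E\sum|\delta|^2 . \tag{4}$$
The martingale part is bounded using $\|\phi_i\|\le1$. The compensator is bounded using $\|\int\Phi^\top f\,d\nu\|^2\le kL\int|f|^2d\nu$ and Jensen's inequality.

**Proposition 4.** *Let $Z$ be the average reward of a normalized instance. For every $\varepsilon>0$ there is a mean field $f$ with $\mathbb E|Z-\int f\,dP|\le\varepsilon$ for all large $T$.*

*Proof.* Consider any process whose points $(t,y)$ have a bounded intensity $q_t$ and carry marks $c\in[-1,1]^k$. Let $\tilde\theta_t$ be the initial vector plus the sum of $\Phi_y^\top c$ before time $t$. Define its defect $\Lambda$ by
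$$\Lambda^2=\mathbb E\int_0^1\|q_t-p(\cdot,\Phi\tilde\theta_t)\|_{L^2(P)}^2\,dt+\frac1T\,\mathbb E\sum\big|c-\bar\eta(t)\psi(y,\Phi_y\tilde\theta_t)\big|^2 .$$
Compute the reference state $\theta_t$ from the same points, and let $e(t)=\mathbb E\|\theta_t-\tilde\theta_t\|^2/T$. By (2) and (4), $e(t)\le C\Lambda^2+C\int_0^te$, so $e(t)\le C\Lambda^2$. Apply Lemma 2(b) to 1-Lipschitz functions of the payoff $T^{-1}\sum r$. The payoff law is then within $C\Lambda$ of the reference payoff law in $W_1$. We use this twice.

First, run the true learner at the arrival times $t_i$ of a Poisson clock of rate $T$, with $\eta_i=\eta_T$ for $i>T$. This changes its payoff by $O(T^{-1/2})$ in mean. With probability tending to one, $|i-Tt_i|\le T^{2/3}$ for all arrivals. The step sizes are monotone and lie in $[0,1]$, so $\Lambda=o(1)$.

Second, divide $[0,1]$ into $J$ equal intervals. In interval $j$, freeze the scores $u$ at its left endpoint and use the intensity
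$$p(y,u)\,N_\lambda\big(c\mid\bar\eta(j/J)\,\psi(y,u)\big).$$
This is a program, and the intensity of its points $(t,y)$ is bounded independently of $J$ and $\lambda$. By (4) and monotonicity of the steps, $\Lambda^2\le C(1/J+\lambda^2)$. Its expected payoff is $\int f\,dP$, where $f(y)$ is the average over the intervals of $r\,\mathbb E\,p(y,u)$. This is a mean field.

The reference payoff has variance $O(1/T)$ by Lemma 2(a). It remains to take $J$ large and $\lambda$ small. ∎

*Proof of Theorem 2.* Fix $\alpha$ and $\varepsilon$ in Algorithm 1. Each replayed record is accepted with probability $1/K$, and the programs use a Poisson number of records with mean at most $\alpha T/8$. So the records run out with probability $o(1)$.

Imagine continuing the $B$ replays independently in the true environment. Their payoffs $Z_b$ are i.i.d. with law $CTR_A(T)$. Their empirical law is within $B^{-1/2}$ of it in expected $W_1$ distance. Omitting the first $t_0$ rounds changes each average by at most $\tau+o(1)$.

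Condition on the replays. By Lemma 1, inserting a point changes the field $X$ by a tame kernel. Lemma 2(a) then gives $\operatorname{Var}\int X\,dP=O(1/T)$. Since $X$ is bounded, averaging over fresh records adds an error $O(T^{-1/2})$. Theorem 1 and Proposition 4 yield $\mathbb E|\hat g_b-Z_b|\le3\varepsilon+o(1)$.

The risk is thus at most $4\varepsilon+o(1)$, uniformly. Let $\alpha$ and $\varepsilon$ tend to zero slowly enough. ∎

*Remark 1.* Some restriction on the step sizes is necessary. Take $d=1$, $\phi_1=1$, $\phi_2=0$, $\theta_1=0$, softmax exploration, $\psi=(2r-1)e_a$ and $\eta_t=T^{-1/2}$. Action 2 pays nothing, and action 1 pays with probability $\frac12\pm s/\sqrt T$. After $N$ plays of action 1, the score is $\pm2sN/T$ plus a martingale of variance at most one. For large fixed $s$ the two payoffs are close to $1/2$ and $0$, yet $o(T)$ records cannot distinguish the two environments.

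*Remark 2.* The polynomial approximations in Theorem 1 are nested, and we do not track their degrees. Theorem 2 is a statement about the information in a log. We make no claim that Algorithm 1 is practical.

## 6. A lower bound on synthetic data

**Theorem 3.** *Let $K=k=2$ and $c_0=1$. There are $\varepsilon_0,c_1>0$ and, for each large $T$, a softmax learner of type (L) with the following property. Every estimator using at most $c_1T/\log T$ records has $\mathbb E|\hat g-g_A(T)|\ge\varepsilon_0$ for some $\mathcal D$ satisfying (1).*

*Proof.* We embed a Gaussian deconvolution problem (compare Fan, 1991). The function $H(\beta)=\int_0^1\sigma(t\beta/2)\,dt$ is bounded and not constant, so its Fourier transform is not supported at $0$. Hence some real Schwartz function $\varphi$, with $\hat\varphi=0$ near $0$, has $\int H\varphi\ne0$. Normalize it so that its positive and negative parts are probability densities.

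Fix a small $\varepsilon$ and let $d=\lfloor\varepsilon^4T\rfloor$. Draw $\beta_1,\dots,\beta_d$ independently from one of the two densities, and put $\mu=\beta/\sqrt d$. With probability tending to one, $\|\mu\|\le C$. There are two kinds of context.

- With probability $1-\varepsilon^3$, draw a uniform sign $s$ and $x\sim\mathcal N(s\mu,I)$. Both actions have feature $\varepsilon x\,1\{\|x\|^2\le T\}$ and reward $(1+s)/2$.
- Otherwise the context is a uniform index $i\le d$. Action 1 has feature $\sqrt d\,e_i/\varepsilon$ and reward 1. Action 2 has feature 0 and reward 0.

Take $\theta_1=0$ and $\eta_t=1/T$. Then (1) holds when $\|\mu\|\le C$. The conditional mean of $T(\theta_{t+1}-\theta_t)$ is $\varepsilon\mu/2+O(\varepsilon^2(1+\|\theta_t\|))$. The martingale part of $\theta_t$ has mean square $O(\varepsilon d/T)$. By Gronwall's lemma, $\theta_t=t\varepsilon\mu/(2T)+O(\varepsilon^2)$ in root mean square.

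The score of action 1 at a uniform index $i$ is therefore $t\beta_i/(2T)+O(\varepsilon)$ in root mean square, and
$$g_A(T)=\frac{1-\varepsilon^3}2+\varepsilon^3\Big(\frac1d\sum_iH(\beta_i)+O(\varepsilon)\Big).$$
For small fixed $\varepsilon$, with probability tending to one, the two priors put $g_A(T)$ in intervals separated by a constant.

A log of length $n$ can be simulated from $n$ samples of $\mathcal N(\mu,I)$, hence from the independent variables $\beta_i+\mathcal N(0,d/n)$. Since $\hat\varphi$ vanishes near $0$,
$$\|\varphi*\mathcal N(0,v)\|_{L^1}\le C\,\|\hat\varphi(\xi)e^{-v\xi^2/2}\|_{H^1}\le Ce^{-v/C}.$$
The two laws of the log thus differ in total variation by at most $Cde^{-d/(Cn)}$. This tends to zero for small $c_1$, which proves the claim. ∎

## 7. Conclusion

For smoothly exploring learners of types (L) and (R) satisfying (1), time acceleration can be removed in every dimension and without a model of the environment. The required log length lies between order $T/\log T$ and $o(T)$. Closing this gap with a practical estimator is the main question left. Our proof also does not cover LinUCB, or general non-convex updates without randomization.

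---

## Supplementary material: proof of Theorem 1

We express mean fields through integrals indexed by graphs, which generalize the cycles of Kong and Valiant (2017). We then approximate these integrals by cheap programs. The fluctuations of a score have exponential tails. Its mean, as a function of $y$, is only known to be bounded in $L^2(P)$ and needs separate treatment.

### A. Three estimates

**Lemma 5.** *Given $m$ and $\delta,\varepsilon>0$, there are finitely many points $u_l\in\mathbb R^m$ and polynomials $Q_l$ with the following property. If $f$ is smooth with bound 1, then $f-\sum_lf(u_l)Q_l$ and its derivatives of order at most two are bounded by $\varepsilon e^{\delta|u|}$.*

*Proof.* Mollify $f$, replace the convolution by a Riemann sum, and drop the distant terms. This gives the claim with functions in $C_c^\infty$ in place of the $Q_l$.

Those functions are limits of polynomials in the weighted norm, by Hahn–Banach. Indeed, a continuous functional on the weighted space of functions vanishing at infinity is a sum of derivatives of measures with an exponential moment. If it kills the polynomials, its Fourier transform is analytic and flat at $0$. So it kills $C_c^\infty$. ∎

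For a tensor $A$, let $\|A\|$ be its Euclidean norm. Let $\|A\|_*$ be the largest operator norm obtained by splitting its indices into two nonempty groups. A *vertex tensor* with weight $f$ is $S(f)=\int f\,\phi_{i_1}\otimes\dots\otimes\phi_{i_n}\,d\nu$. From (2),
$$\int\langle A,\phi_{i_1}\otimes\dots\otimes\phi_{i_n}\rangle^2d\nu\le L\|A\|^2. \tag{5}$$
Hence $\|S(f)\|\le\sqrt L\|f\|_{L^2(\nu)}$, and $\|S(f)\|_*\le L\|f\|_\infty$ when $n\ge2$.

Let $H$ be a connected multigraph without bridges, with root $o$ and a feature label at each end of each edge. Its *graph integral* with weights $f_v$ is
$$I_H(y_o)=\int\prod_vf_v(y_v)\prod_{e=vv'}\langle\phi_{e,v}(y_v),\phi_{e,v'}(y_{v'})\rangle\prod_{v\ne o}\nu(dy_v).$$
The following bounds use the method of Mingo and Speicher (2012).

**Lemma 6.** *(a) Place tensors $A_v$ on the vertices of a loopless multigraph and contract along the edges. Suppose that, once an edge $st$ is added, the graph is connected and has no cut vertex. Then the result is at most $\|A_s\|\|A_t\|\prod_{v\ne s,t}\|A_v\|_*$ in absolute value.*

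*(b) $\|I_H\|_\infty\le C\prod_v\|f_v\|_\infty$, and $\|I_H\|_2\le C\|f_v\|_2\prod_{v'\ne v}\|f_{v'}\|_\infty$ for each $v$.*

*Proof.* (a) The vertices of such a graph can be ordered from $s$ to $t$ so that every other vertex has an earlier and a later neighbour (Lempel et al., 1967). The contraction is then a composition of operators $A_v\otimes\mathrm{Id}$, applied to $A_s$ and paired with $A_t$.

(b) Loops are bounded factors. A graph integral is obtained by nesting those of its blocks, so assume $H$ has no cut vertex. For the first bound, fix $y_o$ and split $o$ into $s$ and $t$, with $t$ taking exactly one edge. Adding $st$ gives a subdivision of $H$, so (a) applies. For the second bound with $v\ne o$, integrate against a test function and apply (a) with $s=v$ and $t=o$. The case $v=o$ follows from the first bound. ∎

Fix a program, and let $\zeta(y)=U(y)-\mathbb EU(y)$. A *column* is a column of one of its matrices. We write $\kappa$ for joint cumulant tensors, and $D_z$ for insertion of a point with its time and mark.

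**Lemma 7.** *(a) For some $\delta_0>0$, $\sup_y\mathbb Ee^{\delta_0|\zeta(y)|}\le C$.*

*(b) Fix $n\ge2$ and let $\delta>0$ be small enough. Let each $V_i$ be either a column, with $\varepsilon_i=1$, or a vertex tensor $S(X_i)$ with $X_i(y)=f_i(y,\zeta(y))$. Suppose that $f_i(y,\cdot)$ and its derivatives of order at most two are bounded by $\varepsilon_ie^{\delta|u|}$. Then $\|\kappa(V_1,\dots,V_n)\|_*\le C\prod_i\varepsilon_i$.*

*Proof.* (a) Let $F$ be the inner product of a column with a vector of norm at most one. Both $\sup|D_zF|$ and $\int(D_zF)^2dz$ are bounded. Lemma 2(a) gives $\operatorname{Var}e^{sF/2}\le Cs^2\mathbb Ee^{sF}$ for $|s|\le1$. Iterating with $s/2,s/4,\dots$ bounds $\mathbb Ee^{s(F-\mathbb EF)}$ for small $|s|$, as in Aida and Stroock (1994).

(b) We first record a moment inequality. Let $F$ be centered with finite moments, and let $N\ge\sup_z|D_zF|+(\int(D_zF)^2dz)^{1/2}$. For $q=2,4,8,\dots$, Lemma 2(a) applied to $F^{q/2}$ gives
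$$\mathbb EF^q\le(\mathbb EF^{q/2})^2+C\,\mathbb E\big[(|F|+N)^{q-2}N^2\big].$$
Hölder's inequality and induction on $q$ yield
$$\|F\|_{L^q}\le C_q\|N\|_{L^q}. \tag{6}$$

Assume all $\varepsilon_i=1$. For the moment let each $X_i$ be a random element of an $L^2$ space: a column, viewed as a function on $\{1,\dots,d\}$; the function $X_i(\cdot)\in L^2(\nu)$; or its value at one fixed point. By Taylor's formula and Lemma 1,
$$D_zX_i(y)=W_i(y)M_i(z,y),$$
where $W_i$ is $1$ or $e^{\delta|\zeta(y)|}$, and $M_i$ is tame with a deterministic constant.

Let ${:}X_S{:}$ be the Appell product of $(X_i)_{i\in S}$, defined coordinatewise by the formal generating function $e^{\langle t,X\rangle}/\mathbb Ee^{\langle t,X\rangle}$. We use three standard identities (Giraitis and Surgailis, 1986).

- It is centered if $S\ne\emptyset$.
- Shifting each $X_i$ by $h_i$ turns it into $\sum_{R\subseteq S}\bigotimes_{i\in R}h_i\otimes{:}X_{S\setminus R}{:}$.
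- For disjoint $S,S'$, the tensor $\mathbb E[{:}X_S{:}\otimes{:}X_{S'}{:}]$ is the sum, over partitions whose blocks all meet both $S$ and $S'$, of the products of the cumulants of the blocks.

We claim that $F=\langle A,{:}X_S{:}\rangle$ has $\|F\|_{L^q}\le C\|A\|$ when $\delta$ is small in terms of $q$ and $n$. Induct on $|S|$. Put $B_R(y_R)=\langle A(y_R,\cdot),{:}X_{S\setminus R}{:}\rangle$. Then
$$D_zF=\sum_{R\ne\emptyset}\int B_R(y_R)\prod_{i\in R}W_i(y_i)M_i(z,y_i)\,dy_R .$$
The row bounds control the supremum over $z$. The operator norm of one $M_i$ and the row bounds of the others control the integral over $z$. So we may take $N=C\sum_R\|B_R\prod_{i\in R}W_i\|_{L^2(dy_R)}$. By the Minkowski and Hölder inequalities, part (a), and the induction hypothesis at exponent $2q$,
$$\|N\|_{L^q}\le C\sum_R\Big(\int\|B_R(y_R)\|_{L^{2q}}^2\,dy_R\Big)^{1/2}\le C\|A\|.$$
Now (6) proves the claim.

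By Cauchy–Schwarz, $\mathbb E[{:}X_S{:}\otimes{:}X_{S'}{:}]$ has bounded operator norm between the two groups. In the third identity, every partition with several blocks contributes a tensor product of lower-order cumulant operators. By induction, $\kappa(X_1,\dots,X_n)$ has bounded operator norm for every split of its arguments into two nonempty groups.

Finally, split the indices of $\kappa(V_1,\dots,V_n)$ and test against $A\otimes A'$. Fix the integration variable of every $V_i$ that has indices on both sides. Since $n\ge2$, the resulting scalar arguments can be assigned to sides so that neither side is empty. Apply the operator bound just proved, then Cauchy–Schwarz in the fixed variables. The result is at most $C\|a\|_{L^2}\|a'\|_{L^2}$, where $a,a'$ are the contractions of $A,A'$ with the feature vectors. By (5), this is at most $C\|A\|\|A'\|$. ∎

### B. The structure of mean fields

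For a $k\times m$ matrix $f$ of functions, let
$$\mathsf Gf(y)=\Phi_y\int\Phi_{y'}^\top f(y')\,\nu(dy').$$
By (2), $\|\mathsf Gf\|_2\le kL\|f\|_2$.

Let $\mathcal A_{-1}=\{0\}$. The *generators* of $\mathcal A_j$ are the functions $g(y,\mathsf Gf(y))$, with $g$ known and smooth and the entries of $f$ in $\mathcal A_{j-1}$. Let $\mathcal A_j$ be the smallest class containing them and closed under linear combinations, products, graph integrals and $\|\cdot\|_\infty$ limits. These classes increase with $j$. Their members are bounded, by Lemma 6(b).

A program has *level* $j$ if each $\mathbb E\Theta_i$ equals $\int\Phi^\top f\,d\nu$ for some $f$ with entries in $\mathcal A_{j-1}$.

**Proposition 8.** *The mean fields of a program of level $j$ belong to $\mathcal A_j$. Every program has some level.*

*Proof.* The second statement follows from the first. A new layer has mean $\int\Phi^\top f\,d\nu$, where $f=\mathbb E\int c\,p\,dc$ is a matrix of mean fields of the earlier layers.

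A *network* is a connected contraction of vertex tensors with weights in $\mathcal A_j$. We require that it have at least two free indices, and that no edge separate a part without free indices. We prove by induction on the layers that every cumulant of order at least two of the columns is a $\|\cdot\|_*$ limit of linear combinations of networks.

*This property implies that mean fields lie in $\mathcal A_j$.* Put $b=\mathbb EU$. Lemma 5 approximates a field $f(y,U(y))$ by
$$\sum_lf(y,b(y)+u_l)\,Q_l(\zeta(y)). \tag{7}$$
The coefficients are generators of $\mathcal A_j$. The expected error is uniformly small by Lemma 7(a). Each moment of $\zeta(y)$ is a sum of products of cumulants of order at least two, contracted with features of $y$. Contracting a network in this way gives a bridgeless graph rooted at $y$. So these moments lie in $\mathcal A_j$, and so does the mean field.

*The induction step.* Given the earlier layers, the new matrix is compound Poisson. Its conditional cumulants are sums of vertex tensors $S(X)$, where $X$ is the field obtained by integrating a monomial in $c$ against the intensity. We use the law of total cumulance (Brillinger, 1969): a cumulant is the sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the blocks. Two kinds of terms result.

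The first is $S(\mathbb EX)$ with at least two indices, which is a network. The second is $\kappa(V_1,\dots,V_n)$ with $n\ge2$, where each $V_i$ is an earlier column or a tensor $S(X_i)$. By multilinearity and Lemma 7(b), replacing each $X_i$ by (7) changes this term arbitrarily little in $\|\cdot\|_*$.

A joint cumulant of monomials is the sum, over partitions of their factors that connect all the monomials, of the products of the cumulants of the blocks (Leonov and Shiryaev, 1959). Our variables are centered, so there are no singleton blocks. We obtain finitely many connected contractions with two sorts of nodes:

- vertex tensors with weights in $\mathcal A_j$, each having a free index;
- cumulants of order at least two of earlier columns.

If all indices of a cumulant go to one vertex tensor, absorb it into the weight, which stays in $\mathcal A_j$.

Split the free indices, attach the two groups to terminals $s$ and $t$, and add the edge $st$. Removing a terminal leaves a connected graph. After removing any other node, each remaining vertex tensor is adjacent to a terminal, and each remaining cumulant is adjacent to a terminal or to a remaining vertex tensor. So Lemma 6(a) applies. The cumulants have bounded $\|\cdot\|_*$ by Lemma 7(b). We may therefore replace them by their network approximations with arbitrarily small error.

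Each resulting term is a network. Indeed, a part without free indices cut off by one edge contains none of the outer vertex tensors, so it lies within one substituted network. That network has at least two outer indices, so the edge would have to be internal to it. This is excluded by the definition. ∎

### C. Approximation by cheap programs

Call a bounded function *$j$-accessible* if, for all $\alpha,\varepsilon>0$, it is within $\varepsilon$ in $\|\cdot\|_2$ of a mean field of a program of level $j$ and cost at most $\alpha$.

**Proposition 9.** *Every member of $\mathcal A_j$ is $j$-accessible.*

*Proof.* Induct on $j$, and write $\mathrm{cl}_R(u)=R\tanh(u/R)$. Accessibility is preserved by linear combinations and uniform limits. For products, multiply fields of independent programs. Approximate the factors one at a time, choosing each accuracy after the bounds on the earlier fields are fixed. Graph integrals and generators remain.

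*Graph integrals.* Absorb the loops into the weights. By Lemma 6(b) and the same one-at-a-time replacement, we may assume $f_v=\mathbb EX_v$ for independent cheap programs of level $j$. Condition on these programs. We use random signs, as in subgraph counting for data streams (Kane et al., 2012).

Order the vertices with the root last, so that every other vertex has a later neighbour. Orient the edges forward. We build a vector $\theta_e$ for each edge, visiting the vertices in order. At $v$, put
$$Y_v(y)=X_v(y)\prod_{e\text{ into }v}\langle\phi_{e,v}(y),\theta_e\rangle .$$
If $v\ne o$, draw a fresh Poisson sample of intensity $\rho\nu$, where $\rho>0$ is as small as we like. At each sampled $y$, give the outgoing edges weights $\gamma_e(y)$. All but one are independent uniform signs, and the last makes their product $Y_v(y)/\rho$. Set $\theta_e=\sum_y\gamma_e(y)\phi_{e,v}(y)$. This scheme has three properties.

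1. *It is unbiased.* The signs cancel all terms involving distinct sample points. So the conditional mean of $\bigotimes_{e\text{ out of }v}\theta_e$ is $S(Y_v)$. Integrating out the vertices in reverse order, and then the $X_v$, gives $\mathbb EY_o=I_H$.
2. *Each $\theta_e$ is centered.* Changing the signs of all vectors along a cycle preserves their joint law, since each vertex meets an even number of them. Every edge lies on a cycle.
3. *Its scores have bounded moments of every order, uniformly in $y$.* The conditional cumulants of the outgoing vectors are vertex tensors whose weights are polynomials in the earlier centered scores, with bounded coefficients. The expansion in Proposition 8 now applies exactly. By induction, all cumulants of order at least two are finite sums of networks with bounded weights. Lemma 6(b) bounds the moments.

We turn the scheme into a program. Apply $\mathrm{cl}_R$ to each incoming score in $Y_v$. Rescale the now bounded weights into the cube and draw the marks from $N_\lambda$, undoing the scaling when scores are read. The intensity is a finite mixture of regular functions. The sign symmetry survives, so the new columns are centered and the level is still $j$. Each new layer costs $\rho$.

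By property 3, clipping changes $Y_v$ arbitrarily little in mean square when $R$ is large. After clipping, $Y_v$ is Lipschitz in the incoming scores. Use the same Poisson samples in the scheme and in the program. By (2) and (4), the mean squared error of the outgoing scores, for $y\sim P$, is at most a constant times that of the weights. Choosing $R$ and $\lambda$ vertex by vertex, backwards from the root, makes the final error arbitrarily small.

*Generators.* For $j=0$ they are known functions. Let $j\ge1$ and consider $g(y,b(y))$, where $b=\mathsf Gf$ and the entries of $f$ are in $\mathcal A_{j-1}$.

By induction, a cheap program of level $j-1$ has a matrix of fields $X$ with $\mathbb EX$ close to $f$ in $\|\cdot\|_2$. Append a layer of intensity $\rho(1+\langle c,X\rangle/R_0)$, with $R_0$ large. Its cost is $\rho$, and its matrix $\Theta$ has mean $\frac{\rho}{3R_0}\int\Phi^\top\mathbb EX\,d\nu$. By Proposition 8 the extended program has level $j$. The score $\hat b(y)=(3R_0/\rho)\Phi_y\Theta$ has mean $b'=\mathsf G\,\mathbb EX$. Both its cost and $\|b'-b\|_2$ can be made arbitrarily small.

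Fix one such $\hat b$. Since $g$ is Lipschitz, it suffices to approximate $g(y,b'(y))$. Let $\chi(y)$ be the mean of a smooth cutoff of $\hat b(y)$, with values in $[0,1]$, compact support, and value 1 on a large ball. By Markov's inequality, $\|1-\chi\|_2$ is small. By Lemma 7(a), for some $\delta>0$,
$$0\le\chi(y)\le Ce^{-2\delta|b'(y)|}. \tag{8}$$
Lemma 5 now shows that $\chi\,g(y,b')$ is uniformly close to $\sum_lg(y,u_l)\,\chi\,Q_l(b')$. It remains to approximate $\chi$ times a monomial in $b'$.

The entries of $\mathbb EX$ lie in $\mathcal A_{j-1}$. So for any $\varepsilon'>0$ the construction above gives an independent score $\tilde b$, of arbitrarily small cost, with $\|\mathbb E\tilde b-b'\|_2\le\varepsilon'$. For a coordinate $i$, the bounded mean field $\beta_i=\mathbb E\,\mathrm{cl}_R(\tilde b_i)$ satisfies
$$|\beta_i-b_i'|\le|\mathbb E\tilde b_i-b_i'|+\frac{\operatorname{Var}\tilde b_i+|b'|^2}{R}.$$
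The variance is bounded by Lemma 7(a). For large $R$, therefore, $\|e^{-\delta|b'|}(\beta_i-b_i')\|_2\le2\varepsilon'$.

Replace the factors of the monomial by such mean fields, one at a time. At each step, (8) shows that the product of $\chi$ and the other factors is at most $Ce^{-\delta|b'|}$, with $C$ fixed before $\varepsilon'$ is chosen. Each error is thus arbitrarily small. The final product is a mean field of concatenated independent programs of level $j$. There are finitely many factors and monomials, and each new program can be as cheap as we like. Hence the generator is $j$-accessible. ∎

By Proposition 8, every mean field lies in some $\mathcal A_j$. By Proposition 9 it is $j$-accessible. This proves Theorem 1. ∎
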